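\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Test}{\mathsf{T}}
\begin{document}
\title{Consensus From Summed Neighbor Outputs Under Persistent Connectivity:\\ A Universal Algorithm and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what a network can agree on when each agent receives only a weighted sum of its neighbors' outputs and the total weight. The weights are unknown, bounded and time varying. The only connectivity assumption is that the edges with nonintegrable weight form a strongly connected digraph. For uncertain strict-feedback agents with mismatched disturbances and unknown high-frequency gains, we give an algorithm that drives all outputs to any prescribed continuous function of the agents' private data, such as their average. It uses labels $1,\dots,n$, a common clock and exact measurements in a common frame. It does not need the size $n$, but if $n$ is known, the outputs obey a bound independent of the weights. We then prove limits for arbitrary deterministic protocols. Among those whose outputs grow at most linearly in time, none that uses only relative outputs achieves even plain consensus for $n\geq6$, and none achieves average consensus for two different sizes $n\geq3$. If the labels are arbitrary and the size is unknown, no protocol achieves nonconstant continuous objectives, whatever its growth.
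\end{abstract}

\section{Introduction}
Much of the work on distributed consensus aims to reduce what agents must know about their own dynamics, what they must exchange, and how well they must be connected. Wang, Wang, Ding and Ji \cite{wang} addressed the first two demands together. They considered nonlinear agents with mismatched uncertainties and several unknown high-frequency gains. In their design a weighted sum of the neighbors' outputs drives a local reference generator, and a Nussbaum-type controller \cite{nussbaum} tracks the reference. Nothing else passes between agents. The graph is fixed, and the agreed value is either left to the transient or set by a root agent. This raises the question of how far the summed output can take a network. Can the agents agree on a value of their choice, and can they do so when links fade or fall silent for arbitrarily long?

For the linear consensus law, connectivity over windows of bounded length is sufficient \cite{moreau,ren}. Without such a bound one considers the persistent edges, whose weights have infinite integral. Connectivity of these edges decides consensus under cut balance \cite{ht13} or arc balance \cite{shi}, but on general digraphs the linear law can fail \cite{moreau}. Algorithms that prescribe the agreed value on unbalanced digraphs exchange more than outputs. Push-sum methods use out-degrees and an auxiliary variable \cite{nedic}. Row-stochastic methods use labels and $n$-dimensional auxiliary vectors, on fixed graphs \cite{xi} and, recently, on time-varying graphs that are connected over bounded windows \cite{liang}. General functions are computed in \cite{cortes} by exchanging further variables, and in \cite{sundaram} by exploiting a fixed graph. We know of no algorithm that reaches the average from the summed output under persistent connectivity alone, and of no obstruction in this setting that applies to all protocols.

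This paper provides both.

(i) For labeled agents with a common clock and a common frame, we design an algorithm that achieves consensus on any continuous function of the private data whenever the persistent edges form a strongly connected graph (Theorem~\ref{thm1}). It needs no balance condition, no lower bound on the weights and no bound on the silent periods. If $n$ is known and connectivity is uniform, the average is reached in time polynomial in $n$ (Corollary~\ref{cor1}).

(ii) The common frame cannot be dropped. For $n\geq6$, no deterministic protocol that uses relative outputs and has at most linear output growth achieves consensus on all such networks (Theorem~\ref{thm2}(i)). This covers nonlinear, adaptive and time-varying protocols with unlimited memory, labels and knowledge of $n$.

(iii) Ignorance of the size has an unavoidable cost. With labels $1,\dots,n$, $n\geq3$, and at most linear output growth, average consensus is possible if and only if $n$ is known exactly. With arbitrary labels and unknown size it is impossible at any growth (Theorem~\ref{thm2}(ii),(iii)). In contrast, agents that could relay labeled messages would solve the problem by flooding.

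Several ideas are borrowed. Signaling by motion appears in \cite{dieudonne}, computing over channels that destroy message content in \cite{censor}, and synchronizing by acknowledgments in \cite{awerbuch}. The difficulty here is that the signals are added with unknown weights and must be carried by the very outputs that have to converge. The local controller follows \cite{bechlioulis,zhang}. The proof of Lemma~\ref{lem4} adapts the locking argument of \cite{blum}.

\emph{Notation:} We write $[x]_+=\max\{x,0\}$. The length of a word $w$ is $|w|$, the empty word is $\varnothing$, and $w\sigma$ is $w$ followed by the letter $\sigma$. The interval $[k,k+1]$, $k=0,1,\dots$, is called round $k$.

\section{Preliminaries and problem statement}
\subsection{Graph Theory}
Let $\V=\{1,\dots,n\}$, $n\geq2$. The weight of the edge $(j,i)$, along which agent $i$ hears agent $j$, is a measurable function $a_{ij}:[0,\infty)\to[0,\bar a]$, with $a_{ii}=0$. The edge is \emph{persistent} if $\int_0^\infty a_{ij}\,dt=\infty$. The network is \emph{persistently connected} if the persistent edges form a strongly connected graph. Equivalently, every nonempty proper subset of $\V$ is entered by a persistent edge.

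\subsection{Problem Statement}
Agent $i$ has order $m_i$ and obeys
\begin{equation}\label{agent}
\dot x_{i,\ell}=g_{i,\ell}x_{i,\ell+1}+f_{i,\ell}(x_{i,1},\dots,x_{i,\ell})+\tau_{i,\ell}(t)
\end{equation}
for $\ell=1,\dots,m_i$, with input $u_i=x_{i,m_i+1}$ and output $y_i=x_{i,1}$. This includes the agents of \cite{wang}. From the network it receives only
\begin{equation}\label{meas}
d_i(t)=\sum_ja_{ij}(t),\qquad s_i(t)=\sum_ja_{ij}(t)y_j(t),
\end{equation}
the two quantities that enter the reference generator of \cite{wang}.

Each agent also holds a private datum $v_i$ in a separable metric space $X$. Continuous functions $F_n:X^n\to\R$ are given, and the objective is
\begin{equation}\label{goal}
\lim_{t\to\infty}y_i(t)=F_n(v_1,\dots,v_n),\qquad i\in\V.
\end{equation}
With $v_i=y_i(0)$ this covers the average, the median and the maximum. It also covers optimal consensus: let $X$ be the strictly convex coercive functions on $\R$ under locally uniform convergence, and let $F_n$ be the minimizer of the sum.

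\begin{Asu}\label{asu1}
The gains $g_{i,\ell}$ are nonzero constants, the $f_{i,\ell}$ are locally Lipschitz, and the $\tau_{i,\ell}$ are measurable and bounded. None of them is known.
\end{Asu}
\begin{Asu}\label{asu2}
The network is persistently connected. Neither the individual weights nor $\bar a$ is known.
\end{Asu}
\begin{Asu}\label{asu3}
Agent $i$ knows its label $i$, its datum and the common time $t$. It measures its own state and (\ref{meas}) exactly.
\end{Asu}

\begin{Rem}
A spanning tree, as assumed in \cite{wang}, does not suffice for (\ref{goal}), because every datum must be able to influence every agent. Some means of breaking symmetry, here the labels, is also known to be necessary for averaging \cite{ht15}.
\end{Rem}

\section{Consensus algorithm design and main result}
The agents gather in a cluster whose width shrinks with time. One of them, the speaker, leaves to the left or to the right, which announces one letter, and the others follow. Before the next letter, a counter displayed inside the cluster runs twice through the labels. The first pass shows that everyone has arrived. The second shows that everyone knows this and will therefore recognize the next departure. The letters alternately transmit data and steer the cluster toward the target.

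The algorithm has two modes: mode K for known $n$ and mode U for unknown $n$. Throughout,
\begin{equation*}
\delta(t)=2^{-t},\qquad\rho(t)=4^{-t}.
\end{equation*}

\noindent\textit{Step 1 (tracking):} Given a reference $r_i$ with $r_i(0)=y_i(0)$, put
\begin{equation}\label{ctrl}
\begin{gathered}
z_{i,1}=\frac{y_i-r_i}{\rho(t)},\qquad z_{i,\ell+1}=\frac{x_{i,\ell+1}-N(z_{i,\ell})}{\rho_{i,\ell+1}},\\
u_i=N(z_{i,m_i}),\qquad N(z)=\frac{z}{1-z^2}\cos\frac1{1-z^2},
\end{gathered}
\end{equation}
where $1\leq\ell<m_i$ and $\rho_{i,\ell+1}=1+|x_{i,\ell+1}(0)-N(z_{i,\ell}(0))|$.

\begin{Lem}\label{lem1}
Under Assumption~\ref{asu1}, if $r_i$ is continuously differentiable on $[0,T]$, then (\ref{agent}), (\ref{ctrl}) has a unique solution on $[0,T]$, and $|y_i-r_i|<\rho$ there.
\end{Lem}

\textit{Proof.} Drop the index $i$ and set $\rho_1=\rho$, $\alpha_0=r$, $\alpha_\ell=N(z_\ell)$. Consider the maximal solution in the open set where all $|z_\ell|<1$. It satisfies $\rho_\ell\dot z_\ell=g_\ell N(z_\ell)+b_\ell$ with
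\begin{equation*}
b_\ell=g_\ell\rho_{\ell+1}z_{\ell+1}+f_\ell+\tau_\ell-\dot\alpha_{\ell-1}-\dot\rho_\ell z_\ell,
\end{equation*}
where the first term is absent for $\ell=m$. Suppose that $x_1,\dots,x_\ell$ and $\dot\alpha_{\ell-1}$ are bounded, as is true for $\ell=1$. Then $|b_\ell|\leq\bar b$ for some $\bar b$. Since $N$ is unbounded above and below near $1$, there is $\bar z\in(|z_\ell(0)|,1)$ with $g_\ell N(\bar z)<-\bar b-1$. As $N$ is odd, $|z_\ell|$ decreases whenever it is near $\bar z$, so $|z_\ell|\leq\bar z$. Hence $\alpha_\ell$, $\dot z_\ell$, $\dot\alpha_\ell$ and $x_{\ell+1}$ are bounded. By induction the solution stays in a compact subset of the open set, so it exists on $[0,T]$. \hfill$\blacksquare$

\noindent\textit{Step 2 (listening):} For a threshold $\theta(t)$ and a direction $\sigma=\pm1$, the test $\Test_i(\theta,\sigma)$ \emph{fires} in round $k$ if
\begin{equation}\label{test}
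\int_k^{k+1}\big[\sigma(s_i-d_i\theta)-d_i\rho\big]_+dt>0.
\end{equation}

\begin{Lem}\label{lem2}
Suppose that $|y_j-r_j|\leq\rho$ for all $j$, and let the following inequalities hold throughout round $k$.

(a) If $\sigma(r_j-\theta)\leq0$ for all $j$, the test does not fire.

(b) If $\sigma(r_j-\theta)\geq-\gamma(t)$ for all $j$, with $\gamma\geq0$, if $\sigma(r_{j_0}-\theta)\geq G(t)>0$, and if the test does not fire, then
\begin{equation}\label{expo}
\int_k^{k+1}a_{ij_0}\,dt\leq n\bar a\int_k^{k+1}\frac{\gamma+2\rho}{G}\,dt.
\end{equation}
\end{Lem}

\textit{Proof.} The bracket in (\ref{test}) contains $\sum_ja_{ij}(\sigma(y_j-\theta)-\rho)$. In (a) every term is nonpositive. In (b) the sum is at least $a_{ij_0}G-n\bar a(\gamma+2\rho)$ and is nonpositive almost everywhere. \hfill$\blacksquare$

\noindent\textit{Step 3 (words and positions):} Fix subsets $U_1,U_2,\dots$ of $X$ with the following property: if for each $e$ a point $v^{(e)}$ belongs to the same sets among $U_1,\dots,U_e$ as $v$ does, then $v^{(e)}\to v$. Any countable base of $X$ has this property. For $X=[0,1)$ one can let $U_e$ be the numbers whose $e$th binary digit is $1$.

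A \emph{word} is a finite string over $\{-1,+1\}$ that is empty or begins with $-1$. Let $\sigma(w)$ be its last letter, with $\sigma(\varnothing)=+1$. The meaning of a word depends on a guess $\nu$ of the size. If $p=2((e-1)\nu+i)$ with $1\leq i\leq\nu$, the $p$th letter belongs to agent $i$ and asserts $v_i\in U_e$ when it is $+1$ and $v_i\notin U_e$ when it is $-1$. For each $\nu$ and $w$, fix points $\hat v_1,\dots,\hat v_\nu$ of $X$ that satisfy the assertions in $w$, or arbitrary points if there are none. Let $\hat F_\nu(w)$ be $F_\nu(\hat v_1,\dots,\hat v_\nu)$ truncated to $[-|w|-1,|w|+1]$.

Put $B_\nu(t)=1$ in mode K and $B_\nu(t)=(t+2)^{2\nu}$ in mode U. The \emph{center} of the empty word is $c_\nu(\varnothing)=B_\nu(t)$, and that of the one-letter word is $0$. For $p=|w|+1\geq2$ define
\begin{equation}\label{center}
c_\nu(w\sigma)=\begin{cases}\max\{c_\nu(w)+2^{-p},\hat F_\nu(w)\},&\sigma=+1,\\ \min\{c_\nu(w)-2^{-p},\hat F_\nu(w)\},&\sigma=-1.\end{cases}
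\end{equation}
Each nonempty word therefore satisfies
\begin{equation}\label{step}
\sigma\big(c_\nu(w\sigma)-c_\nu(w)\big)\geq2^{-|w\sigma|},\qquad|c_\nu(w\sigma)|\leq|w\sigma|.
\end{equation}

The \emph{speaker} of an even-numbered letter is the agent to which it belongs, and it chooses the true assertion. The speaker of an odd-numbered letter is agent $1$. It chooses $-1$ as the first letter. After a word $w$ of even length $|w|\geq2$, it chooses $+1$ if $\hat F_\nu(w)\geq c_\nu(w)$ and $-1$ otherwise.

The \emph{state} of an agent is $q=(\nu,w,h)$, with a counter $h\in\{0,\dots,2\nu\}$. Its \emph{position} is
\begin{equation}\label{pos}
P(q,t)=c_\nu(w)+\sigma(w)\frac{h}{2\nu}\delta(t).
\end{equation}
Let $q_i(k)$ be the state of agent $i$ in round $k$. Fix a smooth $\beta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. In round $k$ the reference is
\begin{equation}\label{ref}
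r_i=(1-\beta(t-k))P(q_i(k-1),t)+\beta(t-k)P(q_i(k),t),
\end{equation}
where $P(q_i(-1),t)$ stands for $y_i(0)$.

\noindent\textit{Step 4 (updating):} Set $q_i(0)=q_i(1)=(n,\varnothing,0)$ in mode K and $q_i(0)=q_i(1)=(i,\varnothing,0)$ in mode U. At the end of each round $k\geq1$, agent $i$, in state $q=(\nu,w,h)$, applies the first applicable rule below. If none applies, it keeps its state.
\begin{itemize}
\item[R0)] In mode U, if $\Test_i(B_\nu+1,+1)$ fired, go to $(\nu+1,\varnothing,0)$.
\item[R1)] If $h\geq\nu$ and $\Test_i(c_\nu(w)+\sigma\delta,\sigma)$ fired for some $\sigma$ such that $w\sigma$ is a word, go to $(\nu,w\sigma,0)$. Break ties in favor of $-1$.
\item[R2)] If $h=2\nu$ and $i$ is the speaker of the next letter, choose that letter $\sigma$ and go to $(\nu,w\sigma,0)$.
\item[R3)] If $h<2\nu$, and either $h+1\in\{i,i+\nu\}$ or $\Test_i(P(q,\cdot),\sigma(w))$ fired, go to $(\nu,w,h+1)$.
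\end{itemize}

We can now state the first main result.

\begin{Thm}\label{thm1}
Under Assumptions~\ref{asu1}--\ref{asu3}, in either mode, the closed loop formed by (\ref{agent}), (\ref{ctrl}), (\ref{ref}) and R0--R3 has a unique solution on $[0,\infty)$, and (\ref{goal}) holds. In mode K the outputs are bounded by a constant that depends only on the data and the initial outputs. This bound holds for all weights, even if Assumption~\ref{asu2} fails.
\end{Thm}

\textit{Proof.} The references in a round are fixed when it begins, and they join smoothly. Lemma~\ref{lem1} therefore gives a unique global solution with $|y_i-r_i|<\rho$. In round $k\geq1$ each reference is a convex combination of the positions of states held in rounds $k-1$ and $k$. We call these the \emph{present} states. Their words have length at most $k\leq t$. In mode U, (\ref{step}) shows that a present state with guess $\nu$ satisfies
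\begin{equation}\label{range}
|P(q,t)|\leq B_\nu(t)+1\leq B_{\nu+1}(t).
\end{equation}

Let $W_1,W_2,\dots$ be the letters that the speakers choose, one after another, under the correct guess $\nu=n$. They depend only on the data. Write $W^p=W_1\cdots W_p$ and $c_p=c_n(W^p)$. The state $(n,W^p,h)$ is called \emph{regular} with \emph{index} $(p,h)$, and a state with $\nu<n$ is called \emph{waiting}. Order the indices lexicographically, and rank all waiting states equally below them. Let $M(k)$ be the largest index in round $k$. Agent $n$ gives $M(0)=M(1)=(0,0)$.

\emph{No agent is misled.} We prove the following for all $k\geq1$, without using Assumption~\ref{asu2}.
\begin{itemize}
\item[S1)] Every state is regular or waiting, and no agent's index decreases.
\item[S2)] $M(k)$ is $M(k-1)$ or its immediate successor. If it is a new index $(p,h)$ with $h\geq1$, then the agent $i$ with $h\in\{i,i+n\}$ had index $(p,h-1)$ in round $k-1$.
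\end{itemize}
If S1 and S2 hold up to round $k$, then $M$ has passed through every index up to $M(k)$. Consequently, in round $k-1$,
\begin{align}
M(k)\geq(p,n)\ &\Longrightarrow\ \text{all indices are}\geq(p,0),\label{pass1}\\
M(k)\geq(p,2n)\ &\Longrightarrow\ \text{all indices are}\geq(p,n).\label{pass2}
\end{align}
Consider the update at the end of round $k$. A waiting agent either keeps waiting or acquires the index $(0,0)\leq M(k)$. Now let agent $i$ be regular with index $(p,h)$. Rule R0 does not apply, by (\ref{range}) and Lemma~\ref{lem2}(a).

Suppose that it applies R1 with the letter $\sigma$. Since $h\geq n$, (\ref{pass1}) shows that all present states have index at least $(p,0)$. Since agent $i$ is below $(p+1,0)$, (\ref{pass1}) also gives $M(k)<(p+1,n)$. So every present state has the word $W^p$ or $W^{p+1}$. Positions with the word $W^p$ are within $\delta$ of $c_p$. By (\ref{step}) and (\ref{pos}), positions with the word $W^{p+1}$ lie on the side $W_{p+1}$ of $c_p$. By Lemma~\ref{lem2}(a), the test can fire only if the word $W^{p+1}$ is present and $\sigma=W_{p+1}$. The new state is thus regular, with index $(p+1,0)\leq M(k)$.

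Suppose that it applies R2, or R3 with $h+1\in\{i,i+n\}$. Then it moves to the successor of its own index, which agrees with S1 and S2.

Suppose finally that it applies R3 because the test fired. We claim that $M(k)>(p,h)$, so that the new index is at most $M(k)$. Assume instead that $M(k)=(p,h)$. Present states with the word $W^p$ have counters at most $h$, so they do not lie beyond the threshold in the direction $\sigma(W^p)$. If $p=0$, the other present states are waiting and lie at or below $B_n$, by (\ref{range}). If $p\geq1$, they have the word $W^{p-1}$, by (\ref{pass1}). Since $p\leq t$, (\ref{step}) gives
\begin{equation*}
W_p\big(P(q,t)-c_p\big)\leq\delta(t)-2^{-p}\leq0
\end{equation*}
for each of them. Lemma~\ref{lem2}(a) then shows that the test did not fire, a contradiction. This completes the induction.

\emph{The indices grow without bound.} Suppose not. Then all indices and guesses are eventually constant. From then on no rule applies to a regular agent, and R0 applies to no agent. There are four cases.

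\textit{C1: Some agents are waiting.} This occurs only in mode U, and agent $n$ is not among them. Choose a persistent edge $(j_0,i)$ entering the set of waiting agents. By (\ref{pass1}), $M<(0,n)$, so the references of regular agents are at least $B_n$. By (\ref{range}), Lemma~\ref{lem2}(b) applies to the test in R0 with $\gamma=2B_{n-1}+2$ and $G=B_n-B_{n-1}-1$. Here $(\gamma+2\rho)/G=O(t^{-2})$. Summing (\ref{expo}) over the rounds contradicts persistence.

\textit{C2: All agents have the same index.} Then R2 applies to the speaker, or R3 applies to the agent whose turn it is. This is a contradiction.

\textit{C3: All agents are regular with the same word, but the counters differ.} Choose a persistent edge $(j_0,i)$ entering the set of agents with the least counter. Lemma~\ref{lem2}(b) applies to the test in R3 with $\gamma=0$ and $G=\delta/(2n)$. The ratio $2\rho/G=4n2^{-t}$ is integrable, which contradicts persistence.

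\textit{C4: All agents are regular, but the words differ.} By (\ref{pass1}) and (\ref{pass2}), the words are $W^p$ and $W^{p+1}$ for some $p$, and the agents with the word $W^p$ have counters at least $n$. Choose a persistent edge $(j_0,i)$ entering the set of these agents. For $t\geq p+2$, Lemma~\ref{lem2}(b) applies to the test in R1 with $\sigma=W_{p+1}$, $\gamma=2\delta$ and $G=2^{-p-2}$. The ratio is again integrable, which contradicts persistence.

Hence $M$ is unbounded, and by (\ref{pass1}) the length of every agent's word tends to infinity.

\emph{The centers converge.} Put $F=F_n(v_1,\dots,v_n)$ and $\hat F_p=\hat F_n(W^{p-1})$. All assertions in $W^{p-1}$ are true, so $\hat F_p\to F$ by continuity. From (\ref{center}) and the choice of the odd-numbered letters,
\begin{equation}\label{conv}
|c_p-\hat F_p|\leq\begin{cases}2^{-p},&p\geq3\text{ odd},\\ |c_{p-1}-\hat F_p|+2^{-p},&p\geq2\text{ even}.\end{cases}
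\end{equation}
Thus $c_p\to F$, and (\ref{goal}) follows from (\ref{pos}), (\ref{ref}) and $|y_i-r_i|<\rho$. In mode K all states are regular for any weights. Hence $|y_i|\leq|y_i(0)|+\sup_p|c_p|+2$, and the sequence $c_p$ depends only on the data. \hfill$\blacksquare$

Assumption~\ref{asu2} allows no convergence rate, since all links may be silent for arbitrarily long. Under uniform connectivity the same algorithm has one.

\begin{Cor}\label{cor1}
In the setting of Theorem~\ref{thm1}, use mode K with $X=[0,1)$, binary digits, and $F_n$ equal to the average $\bar v$. Suppose that for some integer $T\geq1$, some $\underline a>0$ and every $k$, the edges with $\int_k^{k+T}a_{ij}\,dt\geq\underline a$ form a strongly connected graph. There is an absolute constant $C$ such that, for $0<\epsilon<1$, all $|y_i(t)-\bar v|\leq\epsilon$ once
\begin{equation*}
t\geq C\big(n^3T\log(2/\epsilon)+\log(2+\bar a/\underline a)\big).
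\end{equation*}
\end{Cor}

\textit{Proof.} Suppose that all states stay fixed in rounds $k-1,\dots,k+T$, with $k\geq3$. Cases C1 and C2 cannot occur. In C3 the ratio in (\ref{expo}) is $4n2^{-t}$. In C4 we have $p\leq t/3$ by S2, so the ratio is at most $16\cdot2^{-2t/3}$. Choose the entering edge from the graph of the window $[k,k+T]$. Then (\ref{expo}) gives $\underline a=O(n^2\bar a\,2^{-2k/3})$, which fails beyond some $k_0=O(\log(2+n\bar a/\underline a))$.

After $k_0$, therefore, some index advances in every $T+1$ updates. There are $n$ agents and $2n+1$ indices per word. By (\ref{pass1}), every present word has length at least $(t-k_0)/(n(2n+1)(T+1))-O(1)$. Finally, $W^{p-1}$ contains at least $\lfloor(p-1)/(2n)\rfloor$ digits of each datum, so (\ref{conv}) gives $|c_p-\bar v|=O(2^{-p/(2n)})$. \hfill$\blacksquare$

\begin{Rem}\label{reminput}
Theorem~\ref{thm1} does not assert bounded inputs, and under Assumption~\ref{asu1} no consensus theorem can. Let the difference of two agents obey $\dot y=x+\tau$, $\dot x=u$, where $|u|\leq\bar u$ and $\tau$ is a unit square wave. At each jump $t$ of $\tau$ and for small fixed $\eta>0$,
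\begin{equation*}
|y(t+\eta)-2y(t)+y(t-\eta)|\geq2\eta-\bar u\eta^2>0,
\end{equation*}
so $y\not\to0$. The input bound stated in \cite[Th.~1]{wang} thus needs a further hypothesis.

Bounded inputs are available for agents $y^{(m)}=gu+f(y,\dots,y^{(m-1)},\tau(t))$ that measure $y,\dots,y^{(m-1)}$, with $g\neq0$, $f$ continuous and $\tau$ bounded. For every reference with bounded derivatives of orders $0,\dots,m$, the funnel controller of \cite{berger} yields global solutions with $\min\{t,1\}4^t|y-r|<1$ and with $u,y,\dots,y^{(m-1)}$ bounded. It can replace Step 1, since it is causal and the tests begin at $t=1$. The references (\ref{ref}) qualify because the empty word is left in finite time.
\end{Rem}

\section{Limits of consensus from summed outputs}
We now consider all deterministic protocols, with $X=\R$ and $\bar a=1$. A \emph{protocol} assigns to each label $i$ and datum $v$ a map $\Pi_{i,v}$ from locally bounded measurable signals $(d,s)$, $d\geq0$, to continuous functions $y$ on $[0,\infty)$. The map is causal: $y$ on $[0,T]$ depends only on $(d,s)$ on $[0,T)$. It absorbs the agent's dynamics, controller, clock and prior knowledge.

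An \emph{execution} on a finite label set $\V$ consists of data, weights and outputs such that $y_i=\Pi_{i,v_i}(d_i,s_i)$, with $d_i,s_i$ as in (\ref{meas}). We use the following terms.
\begin{itemize}
\item A protocol \emph{achieves consensus} on $\V$ if $y_i-y_j\to0$ for all $i,j$ in every persistently connected execution.
\item It \emph{achieves} $F:\R^\V\to\R$ if all outputs tend to $F(v)$ in every such execution.
\item It is \emph{linearly bounded} on $\V$ if the outputs are $O(t)$ in every execution on $\V$, with a constant that may depend on the execution. Any speed limit ensures this.
\item It is \emph{relative} if $\Pi_{i,v}(d,s)=v+\Pi_{i,0}(d,s-vd)$.
\end{itemize}
The last class contains the integrators $\dot y_i=u_i$, $y_i(0)=v_i$, under any well-posed controller that reads only $t$, $d_i$, the displacement $y_i-v_i$ and the relative output $\sum_ja_{ij}(y_j-y_i)$.

\begin{Thm}\label{thm2}
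(i) Let $n\geq6$. No relative protocol that is linearly bounded on $\{1,\dots,n\}$ achieves consensus on this set.

(ii) Let $3\leq n_1<n_2$. No protocol that is linearly bounded on $\{1,\dots,n_2\}$ achieves the average on both $\{1,\dots,n_1\}$ and $\{1,\dots,n_2\}$.

(iii) Let $\V_1,\V_2$ be disjoint sets of at least three labels each. A protocol that achieves a nonconstant continuous function on each of them does not achieve consensus on $\V_1\cup\V_2$.
\end{Thm}

Part (ii) and mode K give the equivalence stated in the introduction. Mode U shows that the growth condition in (ii) cannot be removed.

The idea is that a disagreement between two agents leaves room to hide an outsider in the sum heard by a third. We show that the weights can keep such disagreements alive.

We build executions from \emph{sessions}, which occupy consecutive intervals $[T,T')$ with integer endpoints. A \emph{history} $\Hs$ is a finite sequence of sessions starting at time $0$. The \emph{silent trajectory} $y_j^\Hs$ is the output of agent $j$ if its measurements are zero after $\Hs$. In a session at most one agent $b$, the receiver, has nonzero weights. Every other agent follows its silent trajectory, and that trajectory is not changed by the session. By causality, any infinite sequence of sessions defines an execution. There are three kinds.
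\begin{itemize}
\item In an \emph{idle} session all weights vanish.
\item In a \emph{copy} session with source $j\neq b$, the receiver measures $(1,y_j^\Hs)$. At each time its unit weight is placed on $j$ or on another agent with the same output.
\item In a \emph{mixing} session with distinct senders $j,k\neq b$, there are a finite union $E$ of intervals with rational endpoints and a function $\phi$ with a constant rational value on each interval. On $E$ we have $y_j^\Hs\neq y_k^\Hs$, the only nonzero weights are $a_{bj},a_{bk}\in[1/3,2/3]$, and the receiver measures $(1,v_b+\phi)$. Outside $E$ all weights vanish.
\end{itemize}

For any $b,j,k$ and $T'$, a mixing session exists in which $E$ covers $\{t\in(T,T'):y_j^\Hs\neq y_k^\Hs\}$ up to measure $1/4$. Indeed, each point of this open set has a rational neighborhood on which $v_b$ plus some rational number lies in the middle third between the two outputs. Finitely many such neighborhoods cover a sufficiently large compact subset, and they can be made disjoint.

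Let $d\mu=dt/(1+t)$. For continuous functions write $f\sim g$ if $\int_0^\infty\min\{1,|f-g|\}\,d\mu<\infty$. This is an equivalence relation, and distinct constants are inequivalent. Call a mixing session \emph{wide} if
\begin{equation}\label{wide}
\int_E\min\{1,|y_j-y_k|\}\,d\mu\geq1.
\end{equation}
The set $E$ then has length at least $1$. If $y_j^\Hs\not\sim y_k^\Hs$, then $\Hs$ can be followed by a wide session with any third agent as receiver, by taking $T'$ large.

\begin{Lem}\label{lem3}
Consider an execution on $\V$ with outputs $O(t)$. Suppose that the agents of $\V_1\subset\V$ hear only one another, through sessions of which infinitely many are wide. For any $o\in\V\setminus\V_1$, the weights of the edges into agents of $\V_1$ can be changed so that all outputs are unchanged, all persistent edges remain persistent, and some edge from $o$ into $\V_1$ becomes persistent.
\end{Lem}

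\textit{Proof.} Choose $K$ such that any two outputs differ by at most $K(1+t)$. On the set $E$ of each wide session, put
\begin{equation*}
\theta=\frac{|y_j-y_k|}{12K(1+t)},\qquad\alpha=-\theta\,\frac{y_o-y_k}{y_j-y_k}.
\end{equation*}
Replace $(a_{bo},a_{bj},a_{bk})$ by $(\theta,a_{bj}+\alpha,a_{bk}-\alpha-\theta)$. This leaves $d_b$ unchanged, and it changes $s_b$ by $\theta(y_o-y_k)+\alpha(y_j-y_k)=0$. So the same outputs again form an execution. Since $\theta,|\alpha|\leq1/12$, the new weights on $j$ and $k$ lie in $[1/6,5/6]$, and persistence is preserved. By (\ref{wide}), $\int_E\theta\,dt\geq1/(12K)$. Some agent is the receiver of infinitely many wide sessions, and the edge from $o$ to it is persistent. \hfill$\blacksquare$

\begin{Lem}\label{lem4}
Suppose that a protocol achieves $F$ on a set $\V_1$ of at least three labels. Fix $i_0\in\V_1$ and the data of all other agents. There is a countable set $Z$ such that, whenever $v_{i_0}$ gives $F(v)\notin Z$, some persistently connected execution on $\V_1$ consists of sessions of which infinitely many are wide.
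\end{Lem}

\textit{Proof.} Allow only histories in which $i_0$ is never the source of a copy session. Record for each session its kind, interval and receiver, together with its source or its pair $(E,\phi)$. By induction on the sessions, this record determines the measurements and silent trajectories of all agents other than $i_0$, whatever $v_{i_0}$ is. There are countably many records. These silent trajectories therefore belong to a countable set $\mathcal Y$ that does not depend on $v_{i_0}$.

For each $f\in\mathcal Y$, choose $\lambda(f)\in[-\infty,\infty]$ such that $f$ spends infinite $\mu$-measure in every neighborhood of $\lambda(f)$. Such a point exists by compactness, because $\mu$ is infinite. Let $Z=\{\lambda(f):f\in\mathcal Y\}$.

Any history can be extended by a \emph{sweep}, that is, a finite sequence of sessions in which the weight of every edge $(k,b)$ has integral at least $1/12$. For $k\neq i_0$, use a copy session of length $1$. For $k=i_0$, choose $j\notin\{i_0,b\}$ and consider the next unit interval. If the silent trajectories of $i_0$ and $j$ agree on a subset of measure at least $1/2$, use a copy session with source $j$ and place the weight on $i_0$ on that subset. Otherwise use a mixing session with senders $i_0,j$ and a set $E$ of length at least $1/4$. An execution with infinitely many sweeps is persistently connected.

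Now fix $v_{i_0}$. Suppose first that every history has an extension with two inequivalent silent trajectories. Then repeat the following forever: pass to such an extension, add a wide session, and add a sweep. This gives the required execution.

Otherwise there is a history $\Hs$ such that, in $\Hs$ and in each of its extensions, all silent trajectories are mutually equivalent. Fix $j\neq i_0$ and put $f=y_j^\Hs\in\mathcal Y$. A session changes at most one silent trajectory. Hence all silent trajectories of all extensions of $\Hs$ are equivalent to $f$.

Extend $\Hs$ by alternating sweeps and idle sessions as follows. After the $p$th sweep, the silent trajectory of $j$ is within $1/p$ of $f$ outside a set of finite $\mu$-measure. So there is a later time $t_p$ at which it is within $1/p$ of $f$, and at which $f$ lies in the $p$th member of a decreasing neighborhood base of $\lambda(f)$. Stay idle until after $t_p$. The resulting execution is persistently connected, so
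\begin{equation*}
F(v)=\lim_{p\to\infty}y_j(t_p)=\lambda(f)\in Z.
\end{equation*}
This second case is therefore excluded when $F(v)\notin Z$. \hfill$\blacksquare$

\textit{Proof of Theorem~\ref{thm2}.} (i) Use only mixing sessions. Then the signal $(d_j,s_j-v_jd_j)$ of any history is a rational step function. Since the protocol is relative, $y_j^\Hs-v_j$ belongs to a countable set $\mathcal Y_j$ that does not depend on any data. For $j\neq k$, $f\in\mathcal Y_j$ and $g\in\mathcal Y_k$, at most one value of $v_j-v_k$ gives $v_j+f\sim v_k+g$. Choose data that avoid these countably many values. Then no two agents ever have equivalent silent trajectories.

Split the agents into sets $\V_1,\V_2$ of at least three agents each. Within each set, run wide sessions that cycle through all triples $(b,j,k)$ forever. Each session adds at least $1/3$ to the integral of $a_{bj}$, so each set is persistently connected.

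Adding $1$ to all data and outputs in $\V_2$ gives another execution with the same weights. Fix $i\in\V_1$ and $j\in\V_2$. For at least one of the two versions, $y_i-y_j\not\to0$. Take that version together with the execution on $\V_1$, with zero weights between the sets. Its outputs are $O(t)$ by linear boundedness. Apply Lemma~\ref{lem3} to $\V_1$ with $o\in\V_2$, and then to $\V_2$ with $o\in\V_1$. The result is a persistently connected execution without consensus.

(ii) Suppose that the protocol achieves the average on $\V_1=\{1,\dots,n_1\}$. The average takes every real value as one datum varies. Lemma~\ref{lem4} thus gives a persistently connected execution on $\V_1$ with infinitely many wide sessions. Give the remaining agents data that change the average. For $i=n_1+1,\dots,n_2$ in turn, let agent $i$ hear only agent $i-1$, with weight $1$. This defines an execution on $\{1,\dots,n_2\}$, and its outputs are $O(t)$. Lemma~\ref{lem3} with $o=n_2$ makes it persistently connected. The outputs in $\V_1$ still tend to the average over $\V_1$, which is the wrong value.

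(iii) A nonconstant continuous function is nonconstant along some coordinate line, so it takes uncountably many values there. Lemma~\ref{lem4} thus gives persistently connected executions on $\V_1$ and $\V_2$ that have infinitely many wide sessions and different limits. Their outputs converge and hence are bounded. Applying Lemma~\ref{lem3} in both directions joins them into a persistently connected execution with two different limits. \hfill$\blacksquare$

\section{Illustrative examples}
\textbf{Example 1:} Take three vessels with the course model used in \cite{wang},
\begin{equation*}
\ddot y_i=g_iu_i+\theta_{i,1}\dot y_i+\theta_{i,2}\dot y_i^3+\tau_i(t),
\end{equation*}
and with initial courses $v=(0,1/2,3/4)$. Use mode K with binary digits, and let $\hat v_i$ be the truncated expansion. The first centers are
\begin{equation*}
c_1,\dots,c_7=0,\ -\tfrac14,\ 0,\ \tfrac1{16},\ \tfrac16,\ \tfrac{35}{192},\ \tfrac13.
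\end{equation*}
From $p=13$ on, $c_p=5/12$ for odd $p$ and $c_p=5/12-2^{-p}$ for even $p$. The weights affect only the times at which these centers are visited. On every persistently connected network the courses tend to the average $5/12$. With the controller of Remark~\ref{reminput}, the rudder inputs are bounded.

\textbf{Example 2:} The obstruction in Theorem~\ref{thm2}(i) comes from the summation. If the terms of the sum were available separately, the law $\dot y_i=\sum_ja_{ij}[y_j-y_i]_+$ would achieve consensus. Its outputs are nondecreasing and bounded, and their limits cannot decrease along a persistent edge.

Now consider the summed version $\dot y_i=[s_i-d_iy_i]_+$ with $n=3$. Put $L(t)=\ln(t+\mathrm e)$, and let the nonzero weights be
\begin{equation*}
a_{21}=a_{32}=1,\quad a_{23}=\frac1{L(t)},\quad a_{12}=\frac1{(t+\mathrm e)L(t)}.
\end{equation*}
All four edges are persistent, yet $y=(-1/L,0,1)$ is a solution. The slowly closing gap between agents $1$ and $2$ hides agent $3$ forever.

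\section{Conclusion}
Labeled agents with a common clock and a common frame can agree on any continuous function of their data from the summed outputs of their neighbors, on every persistently connected network. For deterministic protocols with at most linear output growth, the common frame is necessary even for plain consensus when $n\geq6$, and the exact size is necessary for averaging when $n\geq3$. These results concern what is possible in principle. The thresholds of the algorithm shrink exponentially, so it is not designed for persistent measurement noise, and in mode U its transients can be large. We have not determined whether the common clock can be removed, whether arbitrary labels suffice when $n$ is known, or whether randomization helps against weights chosen independently of the outputs.

\end{document}
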